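# Budget Overrun Thresholds for Neural Surrogates of the Donor-Recipient Bilevel Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Neur2BiLO attacks a bilevel problem by placing a neural estimate of a value function inside a mixed-integer program (MIP). Its guarantees give nothing in the worst case for the donor-recipient problem, its only benchmark with a continuous leader. We determine what can be guaranteed there when the donor may overspend. We require the full optimistic optimum of the original budget, and we measure the overrun in units of the largest of the $n$ project costs.

An overrun of $1+\varepsilon$ suffices. After restricting subsidies to a grid, both Neur2BiLO surrogates achieve it with explicitly constructed ReLU networks of size polynomial in $n/\varepsilon$. Unless the polynomial hierarchy collapses, no polynomial-size model combined with polynomially many MIP solves achieves overrun $1-2^{-n}$, however it is trained. Without a MIP solver the threshold is far higher: overrun $4\sqrt n+9$ is achievable in polynomial time, and $n^{1/2-\varepsilon}$ is not unless P = NP.

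## 1 Introduction

**A motivating application.** An aid agency wants a country to carry out certain health projects. Project $i\in[n]$ costs $c_i$ and is worth $w_i$ to the agency and $v_i$ to the country. The agency offers to pay a fraction $x_i$ of each cost. The country then spends its own budget as it likes, possibly on a divisible outside activity with cost $c_0$ and value $v_0$. This is the *donor-recipient problem* (DRP) [1, 2]:

$$
\begin{aligned}
\max_{x\in[0,1]^n,\;y,\;y_0}\quad & w^\top y\\
\text{s.t.}\quad & c^\top x\le B_d,\\
& (y,y_0)\in\arg\max_{y'\in\{0,1\}^n,\;y_0'\in[0,1]}\Big\{v^\top y'+v_0y_0' : \sum_{i=1}^n c_i(1-x_i)y_i'+c_0y_0'\le B\Big\}.
\end{aligned}
$$

More generous subsidies can hurt the donor. A tiny discount may bring a different portfolio within the recipient's reach, and the recipient may then abandon the projects that the donor cares about.

**Scope of this work.** Dumouchelle, Julien, Kurtz and Khalil [3] use the DRP as a benchmark for Neur2BiLO. Their upper-level surrogate finds the best known solution on every test instance, while their lower-level surrogate has a mean relative error of 39%. Their theory covers neither outcome, for three reasons:

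1. The lower-level guarantee requires the leader and the follower to share one objective function.
2. The upper-level guarantee requires a small uniform prediction error. The DRP's value functions jump, so a continuous network cannot provide one in general (Example 2.1).
3. Neither guarantee says whether a better model, more training or more MIP solves could do better.

We ask how much extra money a method needs in order to match the optimum of the original budget. Our answers are as follows.

1. **One extra project removes the second level.** For an overrun of $1+\varepsilon$, any subsidy plan can be moved to a polynomially fine grid without losing any selected project. On that grid, ReLU networks of polynomial size compute both value functions exactly (Theorem 3.3).
2. **Less than one project does not.** Matching the optimum remains $\Sigma_2^p$-hard with overrun $1-2^{-n}$ (Theorem 4.1).
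3. **The MIP solver is essential.** Unless P = NP, the best overrun achievable in polynomial time has exponent exactly $1/2$ in $n$ (Theorems 4.2 and 4.3).

| Class of methods | Achievable overrun | Unachievable overrun | Assumption for the lower bound |
|---|---|---|---|
| Polynomial-size model and MIP solver | $1+\varepsilon$ | $1-2^{-n}$ | Polynomial hierarchy does not collapse |
| Polynomial time | $4\sqrt n+9$ | $n^{1/2-\varepsilon}$ | P $\ne$ NP |

## 2 Background

For a vector $z$ and a set $S$, write $z(S)=\sum_{i\in S}z_i$. Let $t_+=\max\{t,0\}$ and $C=\max_{1\le i\le n}c_i$.

**Assumptions.**

1. All data are integers, with $c_i,v_i\ge1$ for $0\le i\le n$, and $w_i,B_d,B\ge0$.
2. As in [3], the setting is optimistic: the recipient breaks ties in the donor's favor.

**Value functions.** We describe the donor's decision by the *prices* $a_i=c_i(1-x_i)\in[0,c_i]$. The donor's *spending* is $\operatorname{sp}(a)=\sum_{i=1}^n(c_i-a_i)$. A set $S\subseteq[n]$ is *affordable* if $a(S)\le B$.

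Leftover money $t\ge0$ is worth $e(t)=v_0\min\{1,t/c_0\}$ to the recipient, and we put $e(t)=-\infty$ for $t<0$. The function $e$ is nondecreasing, and it is concave on $[0,\infty)$. The recipient's utility is

$$u_a(S)=v(S)+e\big(B-a(S)\big).$$

A *best response* to $a$ is a maximizer of $u_a$. The lower- and upper-level value functions are

$$\Phi(a)=\max_S u_a(S),\qquad F(a)=\max\{w(S): S\text{ is a best response to }a\}.$$

The optimum is $\mathrm{opt}=\max\{F(a):\operatorname{sp}(a)\le B_d\}$.

**Example 2.1.** Let $n=1$, $c_1=v_1=2$ and $c_0=v_0=B=B_d=1$. Then $F(1)=w_1=\mathrm{opt}$, while $F(a)=0$ for $a>1$. Any continuous predictor of $F$ therefore has uniform error $\alpha\ge\mathrm{opt}/2$ on the feasible set. The guarantee $\mathrm{opt}-2\alpha$ of [3] is vacuous here.

**Overrun.** A method has *overrun* $\gamma$ if on every instance it returns prices $a$ with

$$F(a)\ge\mathrm{opt}\qquad\text{and}\qquad\operatorname{sp}(a)\le B_d+\gamma C.$$

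Overrun $n$ is trivial, since the donor can then pay for everything.

**MIP-based methods.** A *MIP-based method* is a polynomial-time algorithm with two additional resources. It may solve rational mixed-integer linear programs to optimality at unit cost. It may also read a string of polynomial length that depends only on the input length.

That string can hold the weights of a model after any amount of offline training. The class therefore contains Neur2BiLO with any MIP-representable model of polynomial encoding size. It also allows polynomially many rounds of follower solves, cuts and repairs. The decision problems that such methods can solve lie in $\mathrm P^{\mathrm{NP}}/\mathrm{poly}$.

**Known results.** The lower bounds use three facts.

- **(H1)** The following problem, Subset-Sum-Interval, is $\Sigma_2^p$-complete [4] (see also [5]). Given positive integers $q_1,\dots,q_k$, $R$ and $r\le k$, is there an integer in $[R,R+2^r)$ that is not a subset sum of the $q_i$?
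- **(H2)** Given a graph and an integer $k$, it is NP-hard to distinguish independence number at least $k$ from independence number at most $k/100$ [6, 7].
- **(H3)** If $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, then the polynomial hierarchy collapses to its third level. This is the Karp–Lipton theorem [8] relative to an NP oracle.

## 3 Methodology

We make two changes to the surrogates of [3]: the donor's budget grows by slightly more than one project, and prices are restricted to a grid. Appendix A contains the proofs for this section.

### 3.1 Grid surrogates

Fix $\varepsilon\in(0,1]$. Let $K=\lceil n(n+1)^2/\varepsilon\rceil$ and $h=C/K$, and define

$$\mathcal A=\big\{a\in h\mathbb Z^n:\ 0\le a\le c,\ \ \operatorname{sp}(a)\le B_d+(1+\varepsilon)C\big\}.$$

**Upper-level approximation.** Given a predictor $\mathrm{NN}^u$ of $F$, solve

$$\max_{a\in\mathcal A}\ \mathrm{NN}^u(a).\tag{U}$$

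**Lower-level approximation.** Given a predictor $\mathrm{NN}^l$ of $\Phi$ and a penalty $\lambda$, solve

$$
\begin{aligned}
\max\quad & w^\top y-\lambda s\\
\text{s.t.}\quad & a^\top y+c_0y_0\le B,\\
& v^\top y+v_0y_0\ge\mathrm{NN}^l(a)-s,\\
& a\in\mathcal A,\ \ y\in\{0,1\}^n,\ \ y_0\in[0,1],\ \ s\ge0.
\end{aligned}\tag{L}
$$

The products $a_iy_i$ have exact linearizations because $y$ is binary. With ReLU predictors, both surrogates are mixed-integer linear programs [9].

**Why the grid loses nothing.** Rounding prices up can make the intended portfolio unaffordable. Rounding them down can make a competing portfolio affordable. We avoid both problems by discounting every intended project slightly and then absorbing the freed money. To absorb it, the donor offers the recipient's most valuable unselected project at a price equal to the total discount, up to rounding. This one offer accounts for almost all of the overrun.

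**Lemma 3.1.** *Let $T$ be a best response to prices $a$. There are prices $a'\in h\mathbb Z^n$ with $\operatorname{sp}(a')\le\operatorname{sp}(a)+(1+\varepsilon)C$ such that some best response to $a'$ contains $T$.*

**Bilevel feasibility.** For grid prices, the dynamic program of Section 3.2 finds an optimistic best response in polynomial time. No further MIP solve is needed.

**Limitations.** Our networks are constructed rather than trained. They have $O(n^8/\varepsilon^2)$ neurons and differ from the set-based architecture of [3]. The results concern what the approach can guarantee, and we make no claim about practical running times. The penalty required in (L) is large, so that surrogate tolerates only very small prediction errors.

### 3.2 Model architecture

Following Hertrich and Skutella [10], we unroll a knapsack dynamic program. Ours is indexed by price, so the recipient's values are never rounded.

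Let $V=1+v([n])$. The decision-dependent inputs are $\kappa_i=a_i/h\in\{0,\dots,K\}$. The instance features are a vector $p\in\mathbb R^n_{\ge0}$ with $p([n])\le1$ and, for $0\le t\le nK$, the numbers

$$\eta_t=\begin{cases}e(B-ht)/V&\text{if }ht\le B,\\ -1&\text{otherwise.}\end{cases}$$

Starting from $P_0(t)=0$, the network computes

$$P_i(t)=\max\Big\{P_{i-1}(t),\ \max_{0\le\ell\le\min\{t,K\}}\big[P_{i-1}(t-\ell)+p_i-(\kappa_i-\ell)_+\big]\Big\}\tag{1}$$

and outputs $\mathcal N(\kappa,p,\eta)=\max_t\,[P_n(t)+\eta_t]$. Each pairwise maximum takes one ReLU, so there are $O(n^2K^2)$ neurons. The weights depend only on $n$ and $K$.

**Lemma 3.2.** *Let $\lambda_0=Kc_0(w([n])+1)$, $p=v/V$ and $p'=(v+w/\lambda_0)/V$. For all prices $a=h\kappa\in h\mathbb Z^n$,*

$$\Phi(a)=V\,\mathcal N(\kappa,p,\eta),\qquad F(a)=\lambda_0V\big[\mathcal N(\kappa,p',\eta)-\mathcal N(\kappa,p,\eta)\big].$$

### 3.3 Approximation guarantees

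**Theorem 3.3.** *Let $\lambda\ge\lambda_0$.*

1. *If $|\mathrm{NN}^u-F|\le\alpha$ on $\mathcal A$, then every optimal solution of (U) has $F(a)\ge\mathrm{opt}-2\alpha$.*
2. *If $|\mathrm{NN}^l-\Phi|\le\alpha$ on $\mathcal A$, then every optimal solution of (L) has $F(a)\ge\mathrm{opt}-2\lambda\alpha$.*
3. *The networks of Lemma 3.2 satisfy both hypotheses with $\alpha=0$. With these networks and $\lambda=\lambda_0$, each of (U) and (L) is a single MIP with overrun $1+\varepsilon$. It can be constructed in time polynomial in the input length and $1/\varepsilon$.*

No relation between the two players' objectives is assumed.

## 4 How Far the Guarantee Can Be Improved

**Q1: Can a better model or more MIP solves reduce the overrun?** Under a standard assumption, they cannot reduce it to any constant below one.

**Theorem 4.1.** *Given a DRP instance and an integer $W$, it is $\Sigma_2^p$-hard to distinguish between the following cases:*

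- *$\mathrm{opt}\ge W$;*
- *$F(a)<W$ for all prices with $\operatorname{sp}(a)\le B_d+(1-2^{-n})C$.*

*Hence no MIP-based method has overrun $1-2^{-n}$ unless the polynomial hierarchy collapses to its third level.*

In the hard instances (Appendix B), all projects cost nearly the same. An overrun below one does not let the recipient fund an additional project, so the offer used in Lemma 3.1 is unavailable.

**Q2: What is possible without a MIP solver?** Morton et al. [1] propose subsidizing projects down to the recipient's cost-effectiveness threshold. We add a margin of about $C/\sqrt n$ to each subsidy. The recipient then declines only $O(\sqrt n)$ of the intended projects, and the donor pays for those in full (Appendix C).

**Theorem 4.2.** *There is a polynomial-time algorithm with overrun $4\sqrt n+9$.*

**Q3: Is the square root necessary?** Its exponent is, even when all numbers are small.

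**Theorem 4.3.** *Fix $\varepsilon\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm has overrun $n^{1/2-\varepsilon}$. This holds even on instances whose data are bounded by a polynomial in $n$.*

The proof is in Appendix D. Under the assumption $\mathrm{NP}\not\subseteq\mathrm P/\mathrm{poly}$, it also rules out networks of polynomial encoding size that map an instance directly to subsidies. Optimizing over a network thus beats predicting a solution with one by a factor of almost $\sqrt n$ in worst-case overrun.

## 5 Related Work

**The donor-recipient problem.** Morton et al. [1] introduced the model. Ghatkar et al. [2] gave enumerative algorithms and showed that the problem is both NP-hard and coNP-hard at the exact budget. Hardness at the exact budget does not say how much additional money removes the difficulty. We know of no earlier bounds on that quantity.

**Complexity of bilevel knapsack problems.** Caprara et al. [5] proved three other bilevel knapsack problems $\Sigma_2^p$-complete. We follow them in reducing from Subset-Sum-Interval and in encoding graphs by Sidon sets. Grüne et al. [11] study Stackelberg pricing, where the leader changes the follower's objective rather than its constraint. The use of $\Sigma_2^p$-hardness to exclude compact MIP formulations is standard [12]. Approximation algorithms for knapsack interdiction appear in [13, 14], and [13] also considers budget augmentation. In that setting the players share an objective, so an approximate follower value is directly useful.

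Paying a small bonus to make an intended response robust is a familiar device in contract design [15]. Here the bonus also relaxes the follower's constraint, which is why Lemma 3.1 has to absorb it.

**Learned value functions.** Besides [3], value-function networks are embedded in bilevel surrogates by Zhou et al. [16] and Elrefaei et al. [17]. The argument that turns a uniform error $\alpha$ into a gap $2\alpha$ is from [3]. Hertrich and Skutella [10] construct knapsack networks that are either exact and of pseudo-polynomial size, or approximate and of polynomial size. An approximate value does not identify the recipient's response. Lemma 3.1 lets us use networks that are both exact and of polynomial size.

## 6 Conclusion

On the optimistic DRP, a polynomial-size ReLU network and one MIP solve match the optimum for slightly more than the cost of one extra project. Under standard complexity assumptions, no MIP-based method achieves a constant overrun below one, and polynomial-time methods need almost $\sqrt n$ extra projects. It remains open whether much smaller or trained networks can attain the same guarantee. The thresholds for a recipient with several budgets are also open.

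## A Proofs for Approximation Guarantees

**Observation A.1.** *Let $T$ be a best response to $a$.*

1. *$T$ contains every project of price zero.*
2. *Let $G\cap T=\emptyset$, and obtain $a'$ by setting the prices in $G$ to zero. Then $T\cup G$ is a best response to $a'$.*

*Proof.* The first claim holds because $v_i>0$. For the second, every $S$ satisfies

$$u_{a'}(S)\le u_a(S\setminus G)+v(G)\le u_a(T)+v(G)=u_{a'}(T\cup G).\qquad\square$$

**Proof of Lemma 3.1.** Let $\rho=n(n+1)h$, and let $\lfloor t\rfloor_h$ denote $t$ rounded down to a multiple of $h$.

*Cheap projects.* Set to zero the price of every project outside $T$ whose price is below $\rho$, and add these projects to $T$. This costs at most $n\rho$. By Observation A.1, the enlarged set is a best response. Keep the names $a$ and $T$, so that now $a_\ell\ge\rho$ for all $\ell\notin T$.

*New prices.* For $i\in T$, put $a_i'=\lfloor(a_i-nh)_+\rfloor_h$. Then

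$$0\le a_i-a_i'\le(n+1)h,\qquad\text{and}\qquad a_i-a_i'\ge nh\ \text{ whenever }a_i'>0.\tag{2}$$

The total discount $R=a(T)-a'(T)$ is therefore at most $\rho$.

If $T\ne[n]$, choose $j\notin T$ with the largest value $v_j$. Put $a_j'=\lfloor R\rfloor_h$, and put $a_\ell'=\lfloor a_\ell\rfloor_h$ for the other projects $\ell\notin T$. Since $R\le\rho\le a_\ell$ outside $T$, we have $0\le a'\le a$ and

$$a_\ell'\ge R-h\qquad\text{for every }\ell\notin T.\tag{3}$$

This step costs at most $a_j+nh\le C+\rho$ if $j$ exists, and $R\le\rho$ otherwise. The total additional spending is at most

$$C+(n+1)\rho=C+n(n+1)^2h\le(1+\varepsilon)C.$$

*The response.* Let $S$ be a best response to $a'$. If $S\supseteq T$, we are done. Otherwise, some $i\in T\setminus S$ exists, and $a_i'>0$ by Observation A.1. By (2),

$$a(S\cap T)-a'(S\cap T)\le R-nh.\tag{4}$$

Case 1: $S\not\subseteq T$. Let $\ell=j$ if $j\in S$, and let $\ell$ be any element of $S\setminus T$ otherwise. The set $S^-=S\setminus\{\ell\}$ avoids $j$, so each of its projects outside $T$ was discounted by less than $h$. By (4) and (3),

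$$a(S^-)\le a'(S^-)+(R-nh)+(n-1)h\le a'(S^-)+a_\ell'=a'(S).$$

We also have $v_\ell\le v_j$ and $a'(T\cup\{j\})\le a(T)$. As $e$ is nondecreasing,

$$u_{a'}(S)\le v_\ell+u_a(S^-)\le v_j+u_a(T)\le u_{a'}(T\cup\{j\}).$$

Hence $T\cup\{j\}$ is a best response to $a'$.

Case 2: $S\subseteq T$. Let $t=B-a(T)$ and $t'=B-a'(T)$, so that $0\le t\le t'$. Let $d=a(T\setminus S)$ and $d'=a'(T\setminus S)$, so that $0\le d'\le d$. Concavity of $e$, monotonicity of $e$ and optimality of $T$ under $a$ give, in turn,

$$e(t'+d')-e(t')\le e(t+d')-e(t)\le e(t+d)-e(t)\le v(T\setminus S).$$

Thus $u_{a'}(S)\le u_{a'}(T)$, and $T$ is a best response to $a'$. $\square$

**Proof of Lemma 3.2.** We show by induction on $i$ that

$$P_i(t)=\max\{p(S):S\subseteq[i],\ \kappa(S)\le t\}.$$

By the induction hypothesis, $P_{i-1}$ is nondecreasing. A term of (1) with $\ell<\kappa_i$ is at most $P_{i-1}(t)$, because $p_i\le1\le\kappa_i-\ell$. Terms with $\ell\ge\kappa_i$ exist exactly when $\kappa_i\le t$, and the largest of them is $P_{i-1}(t-\kappa_i)+p_i$. So (1) is the usual knapsack recursion.

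In the output, terms with $ht>B$ are at most zero, while the term $t=0$ is nonnegative. A term with $ht\le B$ is at most $u_a(S)/V$, where $S$ attains $P_n(t)$. Taking $t=\kappa(S^*)$ for a best response $S^*$ gives at least $\Phi(a)/V$. This proves the first identity.

Since $p'([n])\le1$, the same argument gives

$$V\,\mathcal N(\kappa,p',\eta)=\max_S\,[u_a(S)+w(S)/\lambda_0].$$

On the grid, every finite utility is a multiple of $g=1/(Kc_0)$, and $0\le w(S)/\lambda_0<g$. The maximum is therefore attained at a best response and equals $\Phi(a)+F(a)/\lambda_0$. $\square$

**Proof of Theorem 3.3.** Apply Lemma 3.1 to an optimal solution. Since $w\ge0$, we get $\max_{a\in\mathcal A}F(a)\ge\mathrm{opt}$. Maximizing a function within $\alpha$ of $F$ loses at most $2\alpha$, which proves part 1.

For fixed $a$, the optimal objective of (L) is

$$\Psi(a)=\max_{S:\ a(S)\le B}\ \Big[w(S)-\lambda\big(\mathrm{NN}^l(a)-u_a(S)\big)_+\Big].$$

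Suppose first that $\mathrm{NN}^l(a)=\Phi(a)$. Any set other than a best response then scores at most $w([n])-\lambda g<0$, so $\Psi(a)=F(a)$. Changing the prediction by at most $\alpha$ changes $\Psi(a)$ by at most $\lambda\alpha$. Part 2 follows as part 1 did.

Part 3 follows from Lemma 3.2 and the big-$M$ formulation of ReLU networks [9]. All pre-activations have absolute value $O(K+v_0)$, so the coefficients have polynomial encoding length. $\square$

## B Proof of Theorem 4.1

Here and in Appendix D, the outside activity has $v_0=1$ and $c_0=2B$. It then adds between $0$ and $1/2$ to the utility of an affordable set. Values are integers, so **every best response maximizes $v$ among the affordable sets**.

**Projects.** Take an instance $(q,R,r)$ of Subset-Sum-Interval. For each *side* $s\in\{+,-\}$, create two kinds of labeled projects.

- For $0\le i\le k$, there is a pair $A^s_{i,0},A^s_{i,1}$. The label of $A^s_{i,b}$ is $R$ if $i=0$, is $b\,2^{i-1}$ if $1\le i\le r$, and is $0$ otherwise.
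- For $1\le i\le k$, there is a pair $D^s_{i,0},D^s_{i,1}$. The label of $D^s_{i,b}$ is $b\,q_i$.

Add two more projects, a *good key* and a *bad key*. Then $n=8k+6$.

An *$A$-block* consists of one project from each $A$-pair of one side, and a *$D$-block* is defined likewise. The label sums of $A$-blocks are the integers in $[R,R+2^r)$. The label sums of $D$-blocks are the subset sums of $q$.

Call a set *balanced* if it consists of one block on each side, with equal label sums, together with as many keys as it has $D$-blocks. Every balanced set has $m=2k+2$ elements.

**Encoding balance by one equation.** Let $d^s$ be the number of selected projects in the first $D$-pair of side $s$. A set is balanced exactly when its indicator vector $y$ satisfies these linear equations:

- every $D$-pair of side $s$ has $d^s$ selected projects;
- every $A$-pair of side $s$ has $1-d^s$ selected projects;
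- the number of selected keys is $d^++d^-$;
- the two sides have equal label sums.

Write them as $E_\ell y=f_\ell$ for $\ell=0,1,\dots$, and choose an integer $M$ larger than every $\|E_\ell\|_1+|f_\ell|$. Put $z=\sum_\ell M^\ell E_\ell$ and $Z=\sum_\ell M^\ell f_\ell$. Reducing modulo $M$ repeatedly shows that $z(S)=Z$ exactly when $S$ is balanced.

**The instance.** Let

$$P=1+|Z|+\|z\|_1,\qquad L=2^n(m+2P),\qquad \bar a_j=L+z_j,\qquad B=mL+Z.$$

Every set $S$ satisfies

$$\bar a(S)-B=(|S|-m)L+\big(z(S)-Z\big),\qquad |z(S)-Z|<P.\tag{5}$$

So $\bar a(S)=B$ exactly when $S$ is balanced. Set $B_d=m$ and $W=mP-Z$. The remaining data are as follows.

| Project $j$ | $c_j$ | $v_j$ | $w_j$ |
|---|---|---|---|
| $A$-project | $\bar a_j+1$ | $4\bar a_j$ | $P-z_j$ |
| $D$-project | $\bar a_j$ | $4\bar a_j$ | $0$ |
| good key | $\bar a_j$ | $4\bar a_j+1$ | $0$ |
| bad key | $\bar a_j$ | $4\bar a_j-2$ | $0$ |

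All numbers have polynomial encoding length. Since $C\le L+P$, the choice of $L$ gives

$$B_d+(1-2^{-n})C\le L-P.\tag{6}$$

**Yes-instances.** Suppose $\sigma\in[R,R+2^r)$ is not a subset sum. Let $T$ consist of an $A$-block with label sum $\sigma$ on each side. Subsidize each project of $T$ by $1$. The spending is $B_d$, and $a(T)=B$, $v(T)=4B$ and $w(T)=W$.

Let $S\ne T$ be affordable, so that $\bar a(S)\le a(S)\le B$. If $\bar a(S)<B$, then $v(S)\le4B-3$. Otherwise $S$ is balanced and all its $A$-projects lie in $T$. It has at least one $D$-block, since $S\ne T$. It cannot have exactly one, since $\sigma$ is not a subset sum. So it has two $D$-blocks and both keys, and $v(S)=4B-1$.

Thus $T$ is the unique best response, and $\mathrm{opt}\ge W$.

**No-instances.** Suppose every integer in the interval is a subset sum. Assume that $\operatorname{sp}(a)\le L-P$ and that some best response $T$ has $w(T)\ge W$.

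By (5), a set with more than $m$ projects costs more than $B+L-P$ and is not affordable. So $|T|\le m$. Let $T_A$ be the set of $A$-projects in $T$. Then

$$0\le w(T)-W=(|T_A|-m)P-\big(z(T_A)-Z\big).$$

By (5), this forces $|T_A|=m$. Hence $T=T_A$ and $z(T)\le Z$, which gives $\bar a(T)\le B$.

Two $D$-blocks with label sum zero, together with both keys, form an affordable set of value $4B-1$. Therefore $4\bar a(T)=v(T)\ge4B-1$, and so $\bar a(T)=B$. It follows that $T$ consists of two $A$-blocks with a common label sum $\sigma$.

Since $c(T)=B+2(k+1)$ and $T$ is affordable, one of its blocks receives a subsidy of at least $k+1$. Combine that block with the good key and a $D$-block of label sum $\sigma$ on the other side. The resulting set is balanced and has cost $B+k+1$, so it is affordable. Its value is $4B+1>v(T)$, a contradiction. Together with (6), this proves the hardness claim.

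**MIP-based methods.** Run a method with overrun $1-2^{-n}$ on this instance, and compute $F(a)$ with two further MIP solves. Then $F(a)\ge W$ holds exactly on yes-instances. By (H1), $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, and (H3) gives the collapse. $\square$

## C Proof of Theorem 4.2

In this appendix, a response is a vector $y$ indexed by $0,\dots,n$, where $y_0$ is the funded fraction of the outside activity. We put $a_0=c_0$.

**Lemma C.1.** *If $y$ is an optimal response to $a$, then some $\theta\ge0$ satisfies*

$$\sum_{i=0}^n\big[y_i(a_i-\theta v_i)_++(1-y_i)(\theta v_i-a_i)_+\big]\le C.$$

*Proof.* If $\sum_{i=0}^na_i\le B$, then $y$ is the all-ones vector and any sufficiently large $\theta$ works.

Otherwise, fill the budget fractionally in nondecreasing order of $a_i/v_i$. Let $j$ be the first index that does not fit completely, and let $\theta=a_j/v_j$. The value of this fractional solution, multiplied by $\theta$, is $B+\sum_i(\theta v_i-a_i)_+$. The solution is feasible if $j=0$. If $j\ne0$, dropping $j$ makes it feasible and lowers the scaled value by at most $\theta v_j=a_j\le C$. Therefore

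$$B+\sum_i(\theta v_i-a_i)_+-C\ \le\ \theta\sum_iv_iy_i\ \le\ B+\sum_iy_i(\theta v_i-a_i).$$

Rearranging gives the claim. $\square$

**Step 1: choose the projects.** Let $\Theta=\{\ell C/(nv_i):0\le\ell\le n,\ i\in[n]\}$, with $\ell$ integral. For each $\theta\in\Theta$, consider the linear program that maximizes $\sum_{i=1}^nw_iy_i$ over $y_1,\dots,y_n\in[0,1]$ and $0\le y_0\le\min\{1,B/c_0\}$, subject to

$$\sum_{i=0}^nc_iy_i\le B+B_d,\qquad\sum_{i=1}^n(c_i-\theta v_i)_+\,y_i\le B_d+2C,\qquad\sum_{i=0}^n(\theta v_i-c_i)_+(1-y_i)\le C.$$

One of these programs has value at least $\mathrm{opt}$. To see this, apply Lemma C.1 to an optimal solution $(a^*,y^*)$, obtaining $\theta^*$. Since $a^*\le c$ and $\operatorname{sp}(a^*)\le B_d$, the vector $y^*$ satisfies all three constraints at $\theta^*$, even with $B_d+C$ on the right of the second.

Now let $\theta$ be the largest element of $\Theta$ not exceeding $\theta^*$. The third constraint still holds. For every $i\in[n]$, we have $\theta v_i\ge\min\{C,\theta^*v_i\}-C/n$. As $c_i\le C$, the left side of the second constraint grows by at most $C$. So $y^*$ is feasible at $\theta$.

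Take a program of largest value, with parameter $\theta$ and optimal vertex $y$. At most three of $y_1,\dots,y_n$ are fractional. The set $U=\{i\in[n]:y_i>0\}$ therefore satisfies $w(U)\ge\mathrm{opt}$ and

$$c(U)+c_0y_0\le B+B_d+3C,\qquad\sum_{i\in U}(c_i-\theta v_i)_+\le B_d+5C.\tag{7}$$

**Step 2: set the prices.** Let $r=\lceil\sqrt n\,\rceil$ and $\delta=C/r$. Put $a_i=\min\{c_i,(\theta v_i-\delta)_+\}$ for $i\in U$, and $a_i=c_i$ otherwise. By (7), the spending is at most $B_d+5C+n\delta$.

If $a(U)+c_0y_0>B$, scale down the prices in $U$ until equality holds. This is possible because $c_0y_0\le B$. In that case the spending equals $c(U)+c_0y_0-B\le B_d+3C$.

Finally, round all $n$ prices down to multiples of $C/n$, at a cost of at most $C$. Now $\operatorname{sp}(a)\le B_d+6C+n\delta$ and $a(U)+c_0y_0\le B$. The third constraint of the program gives

$$\sum_{i\in[n]\setminus U}(\theta v_i-a_i)_++(1-y_0)(\theta v_0-c_0)_+\le2C.\tag{8}$$

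**Step 3: pay for the declined projects.** Prices are multiples of $C/n$, so dynamic programming finds a best response $S$ in polynomial time. Let $z_0$ be its outside fraction, and let $A=U\setminus S$. By Observation A.1, every $i\in A$ has a positive price. Hence $\theta v_i\ge a_i+\delta$ for $i\in A$.

We claim that $|A|\le3r$. Add $A$ to the response, which exceeds the budget by at most $a(A)$. Restore feasibility in two stages, stopping as soon as the budget is met. First reduce the outside fraction continuously, but not below $\min\{y_0,z_0\}$. Then remove projects of $S\setminus U$ one at a time. The procedure succeeds because $a(U)+c_0y_0\le B$.

The total price removed is at most $a(A)+C$. By (8), the removed value multiplied by $\theta$ is at most $a(A)+3C$. The original response was optimal, so the removed value is at least $v(A)$. Thus

$$a(A)+\delta|A|\le\theta v(A)\le a(A)+3C,$$

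which proves the claim.

Set the prices in $A$ to zero, at a cost of at most $3rC$. By Observation A.1, $S\cup A\supseteq U$ is now a best response, so the donor obtains at least $\mathrm{opt}$. The overrun is at most $6+n/r+3r\le4\sqrt n+9$. $\square$

## D Proof of Theorem 4.3

We reduce from (H2). Let the graph have vertex set $[\nu]$, with $1\le k\le\nu$. Put

$$q_u=100\nu^3+2\nu u^2+u\in(100\nu^3,103\nu^3],\qquad Q=210\nu^3.$$

**Observation D.1.** *Distinct multisets of at most two vertices have distinct $q$-sums, and all these sums lie in $[0,Q)$.*

*Proof.* The sums are at most $206\nu^3$, and the magnitude of a sum determines the cardinality. The numbers $q_u$ are distinct. For two vertices, the residue modulo $2\nu$ determines $u+u'\in[2,2\nu]$. The sum then determines $u^2+u'^2$, and hence the multiset. $\square$

**The instances.** Choose a multiple $m$ of $20$, polynomially bounded in $\nu$, with $m^{2\varepsilon}\ge46200\,\nu^4$. Let $N=101\nu m^2$. Each project has a *size* and a *bonus*.

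| Type | Copies | Size | Cost | Bonus | Donor value |
|---|---|---|---|---|---|
| base | $N$ | $Q$ | $Q$ | $1$ | $Q$ |
| rival | $m$ | $Q$ | $Q-0.9/m$ | $0$ | $0$ |
| vertex $u$ | $m$ | $q_u$ | $q_u+1$ | $2m$ | $q_u+1$ |
| edge $uu'$ | $m$ | $q_u+q_{u'}$ | $q_u+q_{u'}+0.5$ | $5m$ | $0$ |

The recipient's value of a project is $\Lambda\cdot\text{size}+\text{bonus}$, where $\Lambda$ is one more than the sum of all bonuses. The recipient therefore compares sets first by size and then by bonus. We write $q(S)$ for the total size of $S$.

For each integer $t\in[100\nu^3k,103\nu^3k]$, create an instance with

$$B=NQ+mt,\qquad B_d=mk,\qquad W=B+B_d.$$

The outside activity is as in Appendix B. Multiplying all costs and budgets by $10m$ makes the data integral and polynomially bounded. We work with the unscaled numbers.

We have $C=Q$ and $n\le104\nu^2m^2$. The choice of $m$ gives

$$n^{1/2-\varepsilon}C\le11\nu m^{1-2\varepsilon}\cdot210\nu^3\le m/20.\tag{9}$$

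**Yes-instances.** Let $I$ be an independent set of size $k$, and take $t=\sum_{u\in I}q_u$. Let $T$ consist of all base projects and all copies of the vertices in $I$. Subsidize each of these vertex copies by $1$. The spending is $B_d$, and price equals size on $T$. So $a(T)=B$ and $w(T)=W$.

Suppose another affordable set has value at least $v(T)$. Write it as $(T\setminus A)\cup D$ with $A\subseteq T$ and $D\cap T=\emptyset$. Then $q(D)\ge q(A)$ and $a(D)\le a(A)=q(A)$.

Let $D$ contain $n_V$ vertex copies and $n_E$ edge copies. All rivals together cost only $0.9$ less than their size, so

$$q(D)-q(A)+n_V+0.5\,n_E\le0.9.$$

Hence $q(D)=q(A)$, $n_V=0$ and $n_E\le1$. In particular $A\ne\emptyset$, so $A$ has positive bonus. The bonus of $D$ is at least that of $A$, so $D$ contains exactly one edge copy and has bonus $5m$. It follows that $A$ contains at most two vertex copies.

Reduce $q(A)=q(D)$ modulo $Q$. By Observation D.1, the vertex copies in $A$ are the two ends of that edge. This contradicts the independence of $I$. Thus $T$ is the unique best response, and $\mathrm{opt}\ge W$.

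**No-instances.** Suppose the independence number is at most $k/100$, and fix any $t$. Assume that $\operatorname{sp}(a)\le B_d+m/20$ and that some best response $T$ has $w(T)\ge W$. Then $c(T)\le W+m/20$. We draw three conclusions.

1. Donor value equals cost on base and vertex projects. So the rivals and edge copies in $T$ cost at most $m/20$ in total, and there are at most $m/20$ of them.
2. The vertex copies in $T$ cost at least $W-NQ\ge100\nu^3km$ in total. Each costs at most $104\nu^3$, so there are at least $0.96\,km$ of them.
3. All vertex copies together cost at most $\nu mQ$. So $T$ contains at least $N-\nu m\ge100\nu m^2$ base projects.

Let $m'=19m/20$. The spending is at most $2\nu m$. By item 3, the $m'$ least subsidized base projects in $T$ receive at most $0.02$ in total. By item 1, they can be replaced by $m'$ rivals from outside $T$. This replacement saves at least $0.855-0.02>0.8$.

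Call a vertex *lightly subsidized* if $T$ contains a copy of it with subsidy at most $1.15$. Suppose two such vertices $u,u'$ are adjacent. The corresponding copies have total price at least $q_u+q_{u'}-0.3$. By item 1, some copy of the edge $uu'$ lies outside $T$. Replacing the two vertex copies by it raises the price by at most $0.8$.

Making both replacements keeps the set affordable and preserves its size. It changes the bonus by $5m-4m-m'>0$, which contradicts the optimality of $T$. So the lightly subsidized vertices form an independent set, and they account for at most $km/100$ copies.

By item 2, at least $0.95\,km$ vertex copies each receive more than $1.15$. The spending therefore exceeds $1.09\,km>B_d+m/20$, a contradiction.

**Deciding the gap problem.** Run a polynomial-time algorithm with overrun $n^{1/2-\varepsilon}$ for every $t$. By (9) and the two cases above, some returned price vector has $F(a)\ge W$ exactly when the graph is a yes-instance.

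The totals $v(S)$ and $w(S)$ are polynomially bounded integers. Dynamic programming therefore finds the least price $a(S)$ for every attainable pair $(v(S),w(S))$, and this determines $F(a)$ in polynomial time. By (H2), P = NP. $\square$
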